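\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GW}{\Omega_{GW}}
\newcommand{\HU}{\Omega_{HU}}
\newcommand{\DS}{\Omega_{DS}}
\newcommand{\PH}{\Omega_{PH}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
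\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}

\title{Generating Nonlinear Scalarizing Functionals\\ by Maxima and Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouza, Quintana and Tammer arranged the scalarizing functionals of Gerstewitz, of Hiriart-Urruty and of Drummond and Svaiter in an increasing chain of classes. We ask whether the small classes generate the large ones, and we give the answer for every closed, convex, pointed and solid cone in a Banach space of dimension at least two. Every positively homogeneous functional that satisfies the axioms of scalarization, convex or not, is a min-max of Hiriart-Urruty functionals. The Gerstewitz functionals have the same power if and only if the cone satisfies the analogue of Yuan's lemma on two quadratic forms. This holds for Lorentz and semidefinite cones, fails for all polyhedral cones, and holds in a unital $C^*$-algebra exactly when the algebra is prime. If only sums, maxima and pointwise limits are allowed, the three classes remain distinct, unless the base of the dual cone is a Choquet simplex with dense extreme points. In that case, every Drummond--Svaiter functional is a limit of Gerstewitz functionals. Among separable spaces with a normal cone there is exactly one such exception.
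\end{abstract}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 90C29, 90C48, 46A55, 46B40}

\section{Introduction}

A vector optimization problem is often studied by composing its objective with a real valued functional adapted to the ordering cone $K$. Two axioms are imposed on this functional: it should be monotone, and its sign should represent the order, see \cite{Wie}. Three standard families fulfill them. They are the functionals of Gerstewitz \cite{GeWe}, which depend on a direction, the oriented distances of Hiriart-Urruty \cite{HU}, which depend on a norm, and the support functionals of Drummond and Svaiter \cite{DS}, which depend on a generator of the dual cone.

Bouza, Quintana and Tammer \cite{BQT} let these parameters vary and compared the resulting classes. They obtained the chain
\begin{equation}\label{eq:chain}
\GW\subseteq\HU\subseteq\DS\subseteq\Omega_{QD},
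\end{equation}
the first inclusion for reflexive spaces or normal cones, and they showed that each inclusion can be strict. The last class consists of differences of support functionals. It was proposed in \cite{BQT} as a partial answer to the problem of producing all functionals that satisfy the axioms.

All four classes lie in the class $\PH$ of continuous, positively homogeneous functionals that satisfy the axioms, and $\PH$ is stable under sums, maxima and minima. This suggests reading \eqref{eq:chain} backwards: \emph{for which cones can the large classes be rebuilt from the small ones by these operations?}

In the first part of this paper, we allow both maxima and minima. We prove that $\HU$ always generates the whole of $\PH$, with an explicit formula (Theorem~\ref{t:HU}). For positively homogeneous functionals and solid cones, this solves the problem just mentioned. We then determine which functionals are generated by $\GW$ (Theorem~\ref{t:GW}). They exhaust $\PH$ if and only if $K$ satisfies an abstract form of Yuan's lemma \cite{Yuan} or, equivalently, every edge of a base of $K^*$ lies in the closure of the extreme points (Theorem~\ref{t:main}). Thus, the smallest class in \eqref{eq:chain} generates the largest one for the semidefinite order, but not for the Pareto order.

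In the second part, we allow only sums, maxima and pointwise limits, which preserve convexity. Then the gap between $\GW$ and $\HU$ closes if and only if the gap between $\HU$ and $\DS$ does. This happens exactly when the base of $K^*$ is a Choquet simplex with dense extreme points, and in that case limits alone suffice (Theorem~\ref{t:poulsen}). The Poulsen simplex is therefore characterized by its scalarizing functionals.

Min-max representations with other building blocks are well known. Continuous positively homogeneous functions are inf-sups of linear functions, see \cite{Dem,GT}. Akian, Gaubert and Hochart \cite[Corollaries 3.8 and 3.11]{AGH} represent monotone functionals with the translation property on an order unit space as min-maxes of affine functions, and of positive linear forms in the homogeneous case. In these results the building blocks do not represent the order, and so the geometry of $K$ plays no role. Increasing positively homogeneous functions on the cone itself are suprema of min-type functions \cite{DMR}. In our language, this is a representation by Gerstewitz functionals on $-K$, and we use its idea in Lemma~\ref{l:criterion}. The obstruction found here is located outside $-K$. We know of no earlier study of the functionals generated by the classes in \eqref{eq:chain}.

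Throughout, $(Y,\|\cdot\|)$ is a real Banach space with closed unit ball $\Ball$. Its dual $(Y^*,\|\cdot\|_*)$ carries the $w^*$-topology. We write $[y,z]$ for a line segment, $\bd$ for the boundary, $\ext$ for the set of extreme points, and $t^+:=\max\{t,0\}$. For a class $\F$ of functionals on $Y$, the symbol $\overline{\F}$ denotes its closure in the topology of pointwise convergence.

Section~\ref{s:prel} fixes the classes and states the classical theorems that we need. Section~\ref{s:bases} contains the geometric results on bases of dual cones. They are applied to maxima and minima in Section~\ref{s:minmax}, and to the operations that preserve convexity in Section~\ref{s:convex}. Section~\ref{s:concl} gives a summary and two open questions.

\section{Preliminaries}\label{s:prel}

The next assumption is in force in the whole paper.

\begin{Assumption}\label{a:1}
$Y$ is a real Banach space with $\dim Y\ge2$, and $K\subseteq Y$ is a closed, convex and pointed cone with $\inte K\ne\emptyset$.
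\end{Assumption}

We write $y\le z$ if $z-y\in K$, and $y\ll z$ if $z-y\in\inte K$. We fix $e\in\inte K$ and, with $K^*$ the dual cone, we put
$$B:=\{\varphi\in K^*:\varphi(e)=1\},\qquad E:=\overline{\ext B}.$$
Then $B$ is a compact convex base of $K^*$. It separates the points of $Y$, and hence it has more than one element. Each $y\in Y$ defines an element $\hat y(\varphi):=\varphi(y)$ of the space $A(B)$ of continuous affine functions on $B$. Since $\hat e=1$, these elements are uniformly dense in $A(B)$, see \cite[Section I.1]{Alf}. By separation and the Krein--Milman theorem,
\begin{equation}\label{eq:order}
y\in K\iff \hat y\ge0\text{ on }\ext B,\qquad\quad y\in\inte K\iff \hat y>0\text{ on }B.
\end{equation}

\begin{Definition}
The class $\PH$ consists of the continuous, positively homogeneous functionals $\Psi:Y\to\R$ such that $y\le z$ implies $\Psi(y)\le\Psi(z)$, and
$$\{y:\Psi(y)\le0\}=-K,\qquad\{y:\Psi(y)<0\}=-\inte K.$$
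\end{Definition}

Note that all elements of $\PH$ have the same sign at any given point.

\begin{Remark}
The axioms in \cite[Definition 4.2]{BQT} ask for strict monotonicity, which is automatic here. Let $y\ll z$. If $\Psi(y)=0$, then $z\notin-K$, and so $\Psi(z)>0$. Otherwise, some $\lambda$ close to $1$ satisfies $\lambda y\le z$ and $\lambda\Psi(y)>\Psi(y)$. Hence, $\PH$ is exactly the class of positively homogeneous functionals that satisfy those axioms.
\end{Remark}

\begin{Definition}[{\cite[Definition 4.3]{BQT}}]\leavevmode
\begin{itemize}
\item $\GW$ is the class of the functionals $\Psi_r(y):=\min\{t\in\R:y\le tr\}$, where $r\in\inte K$.
\item $\HU$ is the class of the functionals $\Delta_U(y):=d_U(y,-K)-d_U(y,Y\setminus-K)$, where $U$ is the closed unit ball of an equivalent norm and $d_U$ is the distance in that norm.
\item $\DS$ is the class of the functionals $\sigma_G(y):=\max_{\varphi\in G}\varphi(y)$, where $G$ is a compact generator of $K^*$, that is, a compact convex set with $0\notin G$ and $K^*=\R_+G$.
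\end{itemize}
\end{Definition}

\begin{Theorem}[{\cite[Theorem 4.5 and the paragraph before it]{BQT}}]\label{t:BQT}
$\DS$ is the set of sublinear elements of $\PH$. It contains $\GW$ and $\HU$.
\end{Theorem}

In particular, $\max\{\varphi,t\Psi_e\}\in\DS$ for all $\varphi\in K^*\setminus\{0\}$ and $t>0$. Each of the three classes is stable under multiplication by positive numbers. From the definitions and \eqref{eq:order} we get
\begin{equation}\label{eq:GW}
\Psi_r(y)=\max_{\varphi\in B}\frac{\varphi(y)}{\varphi(r)},\qquad \Psi_r(y)\,r-y\in\bd K,
\end{equation}
and, for $t>0$,
\begin{gather}
\Delta_U(y)<t\ \Longrightarrow\ y\in tU-K\ \Longrightarrow\ \Delta_U(y)\le t,\label{eq:HUout}\\
\Delta_U(-a)\le-t\iff tU\subseteq a-K.\label{eq:HUin}
\end{gather}

A small part of $\HU$ will be enough in Section~\ref{s:minmax}. For $z\in Y$ and $\delta>0$, let
$$U_{z,\delta}:=\{sz+\delta u:\ s\in\R,\ u\in Y,\ s^2+\|u\|^2\le1\}.$$
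This is the closed unit ball of the equivalent norm $y\mapsto\min_s(s^2+\delta^{-2}\|y-sz\|^2)^{1/2}$, which is a Hilbert norm whenever $\|\cdot\|$ is. We write $\Delta_{z,\delta}$ for its oriented distance and $\HU^0$ for the class of all $\Delta_{z,\delta}$. This class is also stable under positive multiples, because $t\Delta_{z,\delta}=\Delta_{z/t,\delta/t}$.

\begin{Lemma}\label{l:limit}
For $r\in\inte K$, we have $\Delta_{r,\delta}\to\Psi_r$ pointwise as $\delta\downarrow0$. Hence $\GW\subseteq\overline{\HU^0}$.
\end{Lemma}
\begin{proof}
Choose $c>0$ with $\Ball\subseteq cr-K$. Then $r\in U_{r,\delta}\subseteq(1+c\delta)r-K$. By \eqref{eq:HUout} if $y\notin-K$, and by \eqref{eq:HUin} if $y\in-\inte K$, the number $\Delta_{r,\delta}(y)$ lies between $\Psi_r(y)$ and $\Psi_r(y)/(1+c\delta)$. At the remaining points, both functionals vanish.
\end{proof}

Recall that a compact convex set is a (Choquet) simplex if the cone having it as a base induces a lattice order on its linear span. We need two theorems on simplices.

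\begin{Theorem}[{Edwards \cite{Edw}; see also \cite[Section II.3]{Alf}}]\label{t:edwards}
The following are equivalent:
\begin{enumerate}
\item $B$ is a simplex.
\item If $f_1,f_2,g_1,g_2\in A(B)$ and $f_1,f_2<g_1,g_2$ on $B$, then $f_1,f_2<h<g_1,g_2$ on $B$ for some $h\in A(B)$.
\item If $p,-q:B\to\R$ are convex and upper semicontinuous and $p\le q$, then $p\le h\le q$ for some $h\in A(B)$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Poulsen \cite{Pou}; Lindenstrauss, Olsen and Sternfeld \cite{LOS}]\label{t:LOS}
Up to affine homeomorphism, there is exactly one metrizable simplex $P$ with more than one point whose extreme points are dense.
\end{Theorem}

\section{Bases of dual cones}\label{s:bases}

In this section, we translate three order properties of $Y$ into the geometry of $B$. The first lemma is a special case of the classical fact that a continuous function agrees with its upper envelope at the extreme points, see \cite[Section I.4]{Alf} and also \cite{KLG}. We include the short proof.

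\begin{Lemma}\label{l:envelope}
If $\varphi\in\ext B$ and $z\in Y$, then $\inf\{\varphi(r):r\in\inte K,\ r\ge z\}=\varphi(z)^+$.
\end{Lemma}
\begin{proof}
The functional $p(x):=\inf\{\varphi(r):r\ge0,\ r\ge x\}$ is finite and sublinear. Adding small multiples of $e$ to $r$, we see that the infimum in the statement is $p(z)$. Clearly $p(z)\ge\varphi(z)^+$. By the Hahn--Banach theorem, there is a linear $\psi\le p$ with $\psi(z)=p(z)$. For $k\in K$, we have $\psi(-k)\le p(-k)=0$ and $\psi(k)\le p(k)\le\varphi(k)$. Thus $\psi$ and $\varphi-\psi$ are nonnegative on $K$, and they are continuous because $\inte K\neq\emptyset$. Since $\varphi$ is extreme, $\psi=\lambda\varphi$ with $\lambda\in[0,1]$. Hence $p(z)\le\varphi(z)^+$.
\end{proof}

\begin{Definition}
We write $y\sqsubseteq z$ if $\varphi(y)^+\le\varphi(z)^+$ for every $\varphi\in\ext B$.
\end{Definition}

Outside $-K$, this is the relation that the Gerstewitz functionals detect.

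\begin{Corollary}\label{c:detect}
Let $y,z\notin-K$. Then $y\sqsubseteq z$ if and only if $\Psi_r(y)\le\Psi_r(z)$ for all $r\in\inte K$.
\end{Corollary}
\begin{proof}
Let $y\sqsubseteq z$ and $t:=\Psi_r(z)>0$. Then $\varphi(y)\le\varphi(z)^+\le t\varphi(r)$ for $\varphi\in\ext B$, so that $y\le tr$. If $y\not\sqsubseteq z$, then $\varphi(y)>\varphi(z)^+$ for some $\varphi\in\ext B$. Lemma~\ref{l:envelope} gives $r\in\inte K$ with $r\ge z$ and $\varphi(r)<\varphi(y)$. Hence $\Psi_r(z)\le1<\Psi_r(y)$.
\end{proof}

Yuan's lemma \cite{Yuan} states that, if the maximum of two quadratic forms on $\R^n$ is nonnegative, then some convex combination of them is positive semidefinite. For the semidefinite cone, the extreme points of $B$ are the evaluations $X\mapsto\xi^\top X\xi$ at unit vectors (with $e$ the identity). This explains the next definition.

\begin{Definition}
The cone $K$ has the \emph{Yuan property} if, for all $y_1,y_2\in Y$,
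$$\max\{\hat y_1,\hat y_2\}\ge0\text{ on }\ext B\quad\Longrightarrow\quad[y_1,y_2]\cap K\ne\emptyset.$$
\end{Definition}

With the substitution $y_1=-y$, $y_2=z-y$, the property reads
\begin{equation}\label{eq:yuan}
y\sqsubseteq z\quad\Longrightarrow\quad y\le\lambda z\text{ for some }\lambda\in[0,1].
\end{equation}
Moreover, strict separation of a segment from $K$ shows that
\begin{equation}\label{eq:sep}
[y_1,y_2]\cap K=\emptyset\iff\varphi(y_1)<0\text{ and }\varphi(y_2)<0\text{ for some }\varphi\in B.
\end{equation}
By an \emph{edge} of $B$ we mean a face that is a segment with distinct endpoints.

\begin{Theorem}\label{t:edges}
The cone $K$ has the Yuan property if and only if every edge of $B$ is contained in $E$.
\end{Theorem}
\begin{proof}
Assume that $E$ contains all edges, and let $[y_1,y_2]\cap K=\emptyset$. By \eqref{eq:sep}, after exchanging $y_1$ and $y_2$ if necessary, we have $\hat y_2\le\hat y_1<0$ at some point of $B$. Put $w:=y_1-y_2$ and $B_+:=\{\psi\in B:\psi(w)\ge0\}$. The minimum of $\hat y_1$ over $B_+$ is attained at an extreme point $\varphi$ of $B_+$, and so $\varphi(y_2)\le\varphi(y_1)<0$. Consider the linear subspace
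$$V:=\{v\in Y^*:\varphi\pm tv\in B\text{ for some }t>0\}.$$
Since $\varphi\in\ext B_+$, the map $v\mapsto v(w)$ is injective on $V$. Thus $\dim V\le1$. If $V=\{0\}$, then $\varphi\in\ext B$. Otherwise, $S:=B\cap(\varphi+V)$ is a segment with $\varphi$ as an inner point, and $S$ is a face. Indeed, if $\alpha\in B$ occurs with positive weight in a convex decomposition of a point of $S$, then it occurs with positive weight in a convex decomposition of $\varphi$, whence $\alpha-\varphi\in V$. In both cases $\varphi\in E$. By continuity, $\max\{\hat y_1,\hat y_2\}$ is negative at some extreme point of $B$. This proves the Yuan property.

Conversely, assume that an edge $S$ contains a point $\varphi\notin E$. Choose $w\in Y$ such that $\hat w$ is not constant on $S$. Subtracting a multiple of $e$, we arrange $\varphi(w)=0$. Since $S$ is a face, $\varphi$ is an extreme point of $B_0:=\{\psi\in B:\psi(w)=0\}$. By Milman's converse of the Krein--Milman theorem, $\varphi\notin\overline{\conv}(E\cap B_0)$. Hence, there is $y\in Y$ with
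$$\varphi(y)<0,\qquad \hat y>0\text{ on }E\cap B_0$$
(take $y=-e$ if $E\cap B_0$ is empty). The function $\hat w$ has no zero on the compact set $\{\psi\in E:\psi(y)\le0\}$. Therefore, $\hat y+M|\hat w|\ge0$ on $E$ for large $M$. The elements $y_1:=y+Mw$ and $y_2:=y-Mw$ satisfy $\max\{\hat y_1,\hat y_2\}\ge0$ on $E$, while $\varphi(y_1)=\varphi(y_2)<0$. By \eqref{eq:sep}, the Yuan property fails.
\end{proof}

\begin{Remark}
The dimension count in the first half of the proof is due to Dubins \cite{Dub}. Such counts are a standard route to results of S-lemma type for semidefinite and symmetric cones, see \cite{Fay,PT}.
\end{Remark}

We close the section with a test for simplices. Its second condition reflects the symmetry of unit balls, and it is the one that will arise from $\HU$.

\begin{Lemma}\label{l:simplex}
Each of the following conditions implies that $B$ is a simplex:
\begin{enumerate}
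\item whenever $x_1,x_2\ll a_1,a_2$ in $Y$, there is $w\in Y$ with $x_1,x_2\le w\ll a_1,a_2$;
\item whenever $0,z\ll a_1,a_2$ in $Y$, there is $w\in Y$ with $z\le w$ and $w,-w\ll a_1,a_2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Assume (i), and let $f_1,f_2<g_1,g_2$ in $A(B)$. By density, there are $x_j,a_i\in Y$ with $f_j<\hat x_j<\hat a_i<g_i$ for all $i,j$. Then $h=\hat w$ is as required in Theorem~\ref{t:edwards}(ii).

It remains to derive (i) from (ii). Fix $a_1,a_2\in Y$ and consider the open convex set $L:=\{x\in Y:x\ll a_1,a_2\}$. For $\varphi\in K^*$, the number $s(\varphi):=\sup_{x\in L}\varphi(x)$ is finite.

\medskip\noindent\underline{Claim:} $s(\varphi_1+\varphi_2)\ge s(\varphi_1)+s(\varphi_2)$ for all $\varphi_1,\varphi_2\in K^*$.

Given $\eps>0$, choose $u_j\in L$ with $\varphi_j(u_j)\ge s(\varphi_j)-\eps$. We apply (ii) to the relations $0,\,u_1-u_2\ll a_1-u_2,\,a_2-u_2$. This gives $w$ such that $u:=u_2+w$ satisfies $u\in L$, $u\ge u_1$ and $2u_2-u\in L$. Consequently,
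$$\varphi_1(u)\ge s(\varphi_1)-\eps,\qquad\varphi_2(u)=2\varphi_2(u_2)-\varphi_2(2u_2-u)\ge s(\varphi_2)-2\eps,$$
and the claim follows.

\medskip
Suppose now that $x_1,x_2\in L$ have no common upper bound in $L$. Then $(x_1,x_2)$ is not in the open convex set $\{(u-k_1,u-k_2):u\in L,\ k_1,k_2\in\inte K\}$. Hence, there is a pair $(\varphi_1,\varphi_2)\ne(0,0)$ in $Y^*\times Y^*$ with
$$\varphi_1(u-k_1)+\varphi_2(u-k_2)\le\varphi_1(x_1)+\varphi_2(x_2)$$
for all such $u,k_1,k_2$. This forces $\varphi_1,\varphi_2\in K^*$ and
$$s(\varphi_1+\varphi_2)\le\varphi_1(x_1)+\varphi_2(x_2)<s(\varphi_1)+s(\varphi_2),$$
where the last inequality is strict because $L$ is open. This contradicts the claim.
\end{proof}

\section{Min-max representations of scalarizing functionals}\label{s:minmax}

We first show that exact representation and approximation by finite expressions amount to the same condition, which involves only pairs of points outside $-K$. The compactness step is the usual one from the lattice version of the Stone--Weierstrass theorem \cite{Sto}.

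\begin{Lemma}\label{l:criterion}
Let $\F\subseteq\PH$ be stable under positive multiples, and assume that $\GW\subseteq\overline\F$. For $\Psi\in\PH$, the following are equivalent:
\begin{enumerate}
\item For every $y\in Y$,
\begin{equation}\label{eq:formula}
\Psi(y)=\min_{z\in Y}\ \sup\{f(y):f\in\F,\ f(z)\le\Psi(z)\}.
\end{equation}
\item For every compact $C\subseteq Y$ and $\eps>0$, there are finitely many $f_{ij}\in\F$ with $|\Psi-\min_i\max_jf_{ij}|<\eps$ on $C$.
\item If $y,z\notin-K$ and $f(y)\le f(z)$ for all $f\in\F$, then $\Psi(y)\le\Psi(z)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
An inequality $f(y)\le f(z)$ is preserved by suprema, infima and limits. Hence, each of (i) and (ii) implies (iii). Assume now (iii). We show that
\begin{equation}\label{eq:twopoint}
\sup\{f(y):f\in\F,\ f(z)\le\Psi(z)\}\ge\Psi(y)\qquad\text{for all }y,z\in Y.
\end{equation}

\noindent\underline{Case 1:} $\Psi(y)\Psi(z)\le0$. Take any $f\in\F$. Since $f$ and $\Psi$ have the same signs, there is $t>0$ with $tf(z)\le\Psi(z)$ and $tf(y)\ge\Psi(y)$. Indeed, if one of $\Psi(y),\Psi(z)$ is zero, both relations can be made equalities. If $\Psi(z)<0<\Psi(y)$ we take $t$ large, and if $\Psi(y)<0<\Psi(z)$ we take $t$ small.

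\medskip\noindent\underline{Case 2:} $\Psi(y),\Psi(z)<0$. As in \cite{DMR}, we use the direction $r:=z/\Psi(z)\in\inte K$. We have $\Psi_r(z)=\Psi(z)$ and $\Psi(-r)=-1$. From $y\le|\Psi_r(y)|(-r)$ we obtain $\Psi(y)\le\Psi_r(y)$. Take $f_n\in\F$ converging to $\Psi_r$ at $y$ and at $z$. After multiplication by positive factors that tend to $1$, we have $f_n(z)=\Psi(z)$, and \eqref{eq:twopoint} follows.

\medskip\noindent\underline{Case 3:} $\Psi(y),\Psi(z)>0$. Let $0<s<\Psi(y)/\Psi(z)$. Since $\Psi(y)>\Psi(sz)$, condition (iii) gives $f\in\F$ with $f(y)>sf(z)$. We rescale $f$ so that $f(z)=\Psi(z)$. Then $f(y)>s\Psi(z)$, and we let $s\uparrow\Psi(y)/\Psi(z)$.

\medskip
This proves \eqref{eq:twopoint}. For $z=y$ the reverse inequality is trivial, so (i) holds. To get (ii), fix $z\in C$. By \eqref{eq:twopoint}, the open sets $\{f>\Psi-\eps\}$ with $f\in\F$ and $f(z)\le\Psi(z)$ cover $C$. Hence, a finite maximum $g_z$ of elements of $\F$ satisfies $g_z>\Psi-\eps$ on $C$ and $g_z(z)\le\Psi(z)$. The open sets $\{g_z<\Psi+\eps\}$, $z\in C$, cover $C$ as well. The minimum of the $g_z$ from a finite subcover is the required function.
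\end{proof}

\begin{Definition}
We say that $\F$ \emph{generates} $\Psi$ if the conditions of Lemma~\ref{l:criterion} hold. It generates a class if it generates each of its elements.
\end{Definition}

\begin{Remark}
The functions $\min_i\max_jf_{ij}$ belong to $\PH$. If $\dim Y<\infty$, we can take the unit sphere as $C$, and the error is then at most $\eps\|y\|$ at every $y\in Y$. On the other hand, (iii) shows that a functional not generated by $\F$ cannot be obtained from $\F$ by sums, integrals or any other monotone pointwise operation either.
\end{Remark}

For the class of Hiriart-Urruty, no condition on the cone is needed.

\begin{Theorem}\label{t:HU}
The class $\HU^0$, and hence also $\HU$, generates $\PH$. In particular, if $Y$ is a Hilbert space, the oriented distances of equivalent Hilbert norms generate $\PH$.
\end{Theorem}
\begin{proof}
Lemma~\ref{l:criterion} applies, by Lemma~\ref{l:limit}. Let $\Psi\in\PH$, and let $y,z\notin-K$ satisfy $\Psi(y)>\Psi(z)$. We have to find $f\in\HU^0$ with $f(y)>f(z)$.

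If $y\not\sqsubseteq z$, then $\Psi_r(y)>\Psi_r(z)$ for some $r$, by Corollary~\ref{c:detect}. We take $f=\Delta_{r,\delta}$ with $\delta$ small.

Let now $y\sqsubseteq z$. By \eqref{eq:order}, some $\varphi\in\ext B$ satisfies $\varphi(y)>0$, and then $\varphi(z)>0$ too. This excludes $y\le\lambda z$ for $\lambda\le0$. For $\lambda\in(0,1]$, the same relation is excluded by $\Psi(y)>\Psi(z)>0$. Thus $y$ has positive distance from the closed set $[-z,z]-K$. For $t>1$, we have
$$tU_{z,\delta}\subseteq[-z,z]+\big((t-1)\|z\|+t\delta\big)\Ball.$$
Hence $y\notin tU_{z,\delta}-K$ if $t-1$ and $\delta$ are small. Since $z\in U_{z,\delta}$, \eqref{eq:HUout} yields $\Delta_{z,\delta}(y)\ge t>1\ge\Delta_{z,\delta}(z)$.
\end{proof}

For the class of Gerstewitz there is exactly one obstruction.

\begin{Theorem}\label{t:GW}
A functional $\Psi\in\PH$ is generated by $\GW$ if and only if
\begin{equation}\label{eq:obstruction}
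y,z\notin-K,\quad y\sqsubseteq z\quad\Longrightarrow\quad\Psi(y)\le\Psi(z).
\end{equation}
In that case, for every $y\in Y$,
$$\Psi(y)=\min_{z\in Y}\ \sup\{\Psi_r(y):r\in\inte K,\ z\le\Psi(z)\,r\}.$$
\end{Theorem}
\begin{proof}
By Corollary~\ref{c:detect}, \eqref{eq:obstruction} is condition (iii) of Lemma~\ref{l:criterion} for $\F=\GW$. The formula is \eqref{eq:formula}.
\end{proof}

\begin{Example}
Let $Y=C(T)$, with $T$ a compact Hausdorff space and the pointwise order. This includes the Pareto order on $\R^n$. Here $y\sqsubseteq z$ means $y^+\le z^+$. So $\GW$ generates precisely those $\Psi\in\PH$ that satisfy
$$\Psi(y)=\Psi(y^+)\qquad\text{for all }y\notin-K.$$
In words, once some objective misses its target, exceeding the other targets earns no credit. Up to sign, this is the idea of surplus invariance in the theory of risk measures \cite{GM}. For instance, the functional $\max\{y_1,y_2,2y_1+2y_2\}\in\DS$ on $\R^2$ is not generated, because its values at $(1,-1)$ and $(1,0)$ differ.
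\end{Example}

We can now decide when the obstruction disappears.

\begin{Theorem}\label{t:main}
The following are equivalent:
\begin{enumerate}
\item $\GW$ generates $\PH$.
\item $\GW$ generates $\DS$.
\item $\GW$ generates $\HU$.
\item $K$ has the Yuan property.
\item Every edge of $B$ lies in the closure of $\ext B$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) follow from Theorem~\ref{t:BQT}, and (iv)$\Leftrightarrow$(v) is Theorem~\ref{t:edges}.

(iii)$\Rightarrow$(i). Let $y,z\notin-K$ and $y\sqsubseteq z$. By Theorem~\ref{t:GW}, $f(y)\le f(z)$ for all $f\in\HU$. By Theorem~\ref{t:HU}, the same inequality holds for all $\Psi\in\PH$. This is \eqref{eq:obstruction}.

(iv)$\Rightarrow$(i). For the same $y,z$, \eqref{eq:yuan} gives $y\le\lambda z$ with $\lambda\in[0,1]$. Hence $\Psi(y)\le\lambda\Psi(z)\le\Psi(z)$ for all $\Psi\in\PH$.

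(ii)$\Rightarrow$(iv). Assume that the Yuan property fails. By \eqref{eq:yuan} and \eqref{eq:sep}, there are $y\sqsubseteq z$ and $\varphi\in B$ with $\varphi(y)>\varphi(z)^+$. Then $y\notin-K$, and $y\sqsubseteq z$ gives $z\notin-K$. For small $t>0$, the functional $\Psi:=\max\{\varphi,t\Psi_e\}\in\DS$ satisfies $\Psi(z)<\varphi(y)\le\Psi(y)$. So it violates \eqref{eq:obstruction}.
\end{proof}

\begin{Example}\leavevmode
\begin{enumerate}
\item The semidefinite cone satisfies the conditions, by Yuan's lemma. Thus, every continuous, positively homogeneous and monotone function of a symmetric matrix $X$ that has the sign of $\lambda_{\max}(X)$ is a min-max, in the sense of Theorem~\ref{t:GW}, of the functions $\lambda_{\max}(R^{-1/2}XR^{-1/2})$ with $R$ positive definite.
\item Let $K=\{(t,x)\in\R\times X:t\ge\|x\|\}$, where $X$ is a Banach space with $\dim X\ge2$ and strictly convex dual. For $e=(1,0)$, the base $B$ is a copy of the dual ball and has no edges. So the conditions hold for the Lorentz cones and for the $p$-order cones, $1<p<\infty$, of dimension at least three.
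\item If $K$ is polyhedral, then $B$ is a polytope with more than one point. It has an edge and $E$ is finite, so the conditions fail.
\item They also fail for the cone of copositive $n\times n$ matrices, $n\ge2$. With $e$ the identity, $B=\conv\{\xi\xi^\top:\xi\in\R^n_+,\ \|\xi\|_2=1\}$, and $E$ consists of matrices of rank one. Since all entries are nonnegative on $B$, the matrices $\operatorname{diag}(s,1-s,0,\dots,0)$, $0\le s\le1$, form an edge.
\end{enumerate}
\end{Example}

For operator algebras, the answer is algebraic. A $C^*$-algebra is \emph{prime} if any two nonzero closed two-sided ideals have nonzero intersection. Archbold related primeness to the antilattice property \cite{Arc1}, and studied when convex combinations of pure states are limits of pure states \cite{Arc2}. The next result is in the same spirit, and we prove it directly.

\begin{Corollary}
Let $Y$ be the self-adjoint part of a unital $C^*$-algebra $\mathfrak A\ne\mathbb C$, and let $K$ be its positive cone. Then $\GW$ generates $\PH$ if and only if $\mathfrak A$ is prime.
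\end{Corollary}
\begin{proof}
With $e=1$, the set $\ext B$ consists of the pure states. We check the Yuan property.

If $\mathfrak A$ is not prime, take nonzero positive elements $a,b$ in two closed ideals with zero intersection. Every irreducible representation annihilates one of these ideals, so every pure state vanishes at $a$ or at $b$. Hence $y_1=-a$ and $y_2=-b$ violate the Yuan property.

Let $\mathfrak A$ be prime, and let $\max\{\hat y_1,\hat y_2\}\ge0$ on $\ext B$. Put $x_\lambda:=(1-\lambda)y_1+\lambda y_2$. If $\pi$ is an irreducible representation, its vector states are pure. So the numerical range of $\pi(y_1+iy_2)$ misses the open third quadrant. This range is convex by the Toeplitz--Hausdorff theorem, and separation in the plane gives $\lambda\in[0,1]$ with $\pi(x_\lambda)\ge0$. For a closed interval $S\subseteq[0,1]$, consider the ideal
$$I_S:=\bigcap\{\ker\pi:\ \pi\text{ irreducible},\ \pi(x_\lambda)\ge0\text{ for some }\lambda\in S\},$$
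an empty intersection being $\mathfrak A$. We have just shown that $I_{[0,1]}=\{0\}$. If $S',S''$ are the halves of $S$, then $I_S=I_{S'}\cap I_{S''}$. By primeness, bisection yields nested intervals $S_n$ of length $2^{-n}$ with $I_{S_n}=\{0\}$. Let $\mu$ be their common point. The element $x_\mu+2^{-n}\|y_1-y_2\|e$ is positive in every representation that enters $I_{S_n}$. Its negative part therefore lies in $I_{S_n}$ and vanishes. Letting $n\to\infty$, we obtain $x_\mu\in K$.
\end{proof}

\section{Operations that preserve convexity}\label{s:convex}

The representations of Section~\ref{s:minmax} use minima even when $\Psi$ is sublinear. We now examine whether minima can be avoided, and we admit sums in exchange.

\begin{Definition}
For $\F\subseteq\DS$, let $\CC(\F)$ be the smallest set of real functions on $Y$ that contains $\F$, is stable under sums, positive multiples and finite maxima, and is closed in the topology of pointwise convergence.
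\end{Definition}

By Lemma~\ref{l:limit} and Theorem~\ref{t:BQT},
\begin{equation}\label{eq:Cchain}
\CC(\GW)\subseteq\CC(\HU)\subseteq\CC(\DS).
\end{equation}
To distinguish these sets, we use inequalities of the form
\begin{equation}\label{eq:test}
f(y_0)\le\sum_{i=1}^nc_if(y_i),\qquad y_0,\dots,y_n\in Y,\quad c_1,\dots,c_n\ge0.
\end{equation}
Such an inequality is preserved by each of the admitted operations. Hence, if it holds for all $f\in\F$, it holds for all $f\in\CC(\F)$.

\begin{Lemma}\label{l:dense}
If one of the inclusions in \eqref{eq:Cchain} is an equality, then $E=B$.
\end{Lemma}
\begin{proof}
Let $\varphi\in B\setminus E$. We show that both inclusions are strict. For each $\psi\in E$ there is $x\in Y$ with $\psi(x)<\varphi(x)$. Subtracting a multiple of $e$ and rescaling, we arrange that $\min_B\hat x=0$, $\varphi(x)=1$ and $\psi(x)<1$. By the compactness of $E$, there are $x_1,\dots,x_n\in Y$ and $c\in(0,1)$ such that
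\begin{equation}\label{eq:xi}
\min_B\hat x_i=0,\qquad\varphi(x_i)=1,\qquad\min_{i}\hat x_i\le c\text{ on }E.
\end{equation}

\noindent\underline{Claim 1:} $\HU\not\subseteq\CC(\GW)$.

Put $y_i:=e-x_i$. Since $\varphi(y_i)=0$, we have $\Psi_r(y_i)\ge0$ for every $r\in\inte K$. Thus $t:=\sum_i\Psi_r(y_i)$ satisfies $y_i\le tr$ for all $i$. By \eqref{eq:xi}, $t\hat r\ge1-c$ on $E$, that is, $(1-c)e\le tr$. Therefore,
\begin{equation}\label{eq:test1}
f\big((1-c)e\big)\le\sum_{i=1}^nf(y_i)\qquad\text{for all }f\in\GW.
\end{equation}
Now let $U:=\conv\{\pm y_1,\dots,\pm y_n\}+\delta\Ball$. Then $\Delta_U(y_i)\le1$, and $\varphi\le\delta\|\varphi\|_*$ on $U-K$. By \eqref{eq:HUout}, $\Delta_U(e)\ge1/(\delta\|\varphi\|_*)$. So $\Delta_U$ violates \eqref{eq:test1} for small $\delta>0$.

\medskip\noindent\underline{Claim 2:} $\DS\not\subseteq\CC(\HU)$.

Put $b_i:=e+x_i\in\inte K$. Let $f=\Delta_U$ and $t:=-\max_if(-b_i)>0$. By \eqref{eq:HUin}, $tu\le b_i$ for all $u\in U$ and all $i$. By \eqref{eq:xi}, $t\hat u\le1+c$ on $E$, so that $tU\subseteq(1+c)e-K$. Using \eqref{eq:HUin} again, we find $f(-(1+c)e)\le\max_if(-b_i)$. Moreover, $f(-b_i)+f(e)\ge f(-x_i)=0$ for each $i$, because $x_i\in\bd K$. Adding $n-1$ of these nonnegative terms, we obtain
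\begin{equation}\label{eq:test2}
f\big(-(1+c)e\big)\le\sum_{i=1}^nf(-b_i)+(n-1)f(e)\qquad\text{for all }f\in\HU.
\end{equation}
The functional $\Psi:=\max\{\varphi/2,\Psi_e\}\in\DS$ has $\Psi(e)=1$ and $\Psi(-b_i)=-1$. For it, the right side of \eqref{eq:test2} is $-1$, while the left side is $-(1+c)/2>-1$.
\end{proof}

The next lemma shows that certain extremal systems of inequalities can be solved in $\CC(\F)$ only if they can be almost solved in $\F$. Let $Z\subseteq Y\setminus-K$ and $D\subseteq\inte K$ be nonempty finite sets with $z\le a$ for all $z\in Z$, $a\in D$. We form a bipartite graph on the disjoint union of $Z$ and $D$, in which $z$ and $a$ are adjacent if $a-z\in\bd K$. We call the pair $(Z,D)$ \emph{rigid} if this graph is connected.

\begin{Lemma}\label{l:rigid}
Let $(Z,D)$ be rigid, and let $\F\subseteq\DS$ be stable under positive multiples. Assume that some $\Psi\in\CC(\F)$ satisfies $\Psi\le1$ on $Z$ and $\Psi\le-1$ on $-D$. Then, for each $\eps\in(0,1)$, there is $f\in\F$ with $f<1+\eps$ on $Z$ and $f<-1+\eps$ on $-D$.
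\end{Lemma}
\begin{proof}
Let $\Sigma(f)$ be the sum of the numbers $f(z)+f(-a)$ over all adjacent pairs $(z,a)$, and fix $z_0\in Z$. Since $z_0$ has a neighbor and all elements of $\CC(\F)$ vanish at $0$, the inequality $0\le\Sigma(f)-\eps f(z_0)$ has the form \eqref{eq:test} with $y_0=0$. For $f=\Psi$, its right side is at most $-\eps$. Hence some $f\in\F$ violates it too. After rescaling, $f(z_0)=1$ and $\Sigma(f)<\eps$.

Each term of $\Sigma(f)$ is nonnegative, because $f(z)+f(-a)\ge f(z-a)=0$. Give the label $f(z)$ to $z\in Z$ and the label $-f(-a)$ to $a\in D$. The labels of adjacent vertices differ by the corresponding term of $\Sigma(f)$. Since the graph is connected, every label differs from $f(z_0)=1$ by less than $\eps$.
\end{proof}

\begin{Lemma}\label{l:necessary}
If one of the inclusions in \eqref{eq:Cchain} is an equality, then $B$ is a simplex.
\end{Lemma}
\begin{proof}
\underline{Case 1:} $\HU\subseteq\CC(\GW)$.

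We verify Lemma~\ref{l:simplex}(i). Let $x_1,x_2\ll a_1,a_2$. After adding a multiple of $e$, all four points lie in $\inte K$. If $x_1$ and $x_2$ are comparable, we take the larger one as $w$. Otherwise, the function $a\mapsto\Psi_a(x_1)-\Psi_a(x_2)$ is negative at $x_1$ and positive at $x_2$. It is continuous on $[x_1,x_2]$ by \eqref{eq:GW}, so it has a zero. Rescaling this zero, we get $a_0\in\inte K$ with $\Psi_{a_0}(x_1)=\Psi_{a_0}(x_2)=1$. For $i=1,2$, let $\lambda_i:=\max_j\Psi_{a_i}(x_j)\in(0,1)$, and put
$$Z:=\{x_1,x_2\},\qquad D:=\{a_0,\lambda_1a_1,\lambda_2a_2\}.$$
Each point of $D$ is an upper bound of $Z$. By \eqref{eq:GW}, $a_0$ is adjacent to both points of $Z$, and $\lambda_ia_i$ to at least one. So $(Z,D)$ is rigid.

Choose $\delta>0$ with $\delta\Ball\subseteq x_1-K$, and let $U:=\overline{\conv}(Z\cup-Z\cup\delta\Ball)$. Then $Z\subseteq U\subseteq a-K$ for each $a\in D$. By \eqref{eq:HUout} and \eqref{eq:HUin}, $\Delta_U\le1$ on $Z$ and $\Delta_U\le-1$ on $-D$. Lemma~\ref{l:rigid} yields $r\in\inte K$ with $x_j\le(1+\eps)r$ and $(1-\eps)r\le\lambda_ia_i$ for $i,j=1,2$. If $\eps$ is so small that
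\begin{equation}\label{eq:eps}
\lambda_i(1+\eps)<1-\eps,\qquad i=1,2,
\end{equation}
then $w:=(1+\eps)r$ satisfies $x_1,x_2\le w\ll a_1,a_2$.

\medskip\noindent\underline{Case 2:} $\DS\subseteq\CC(\HU)$.

We verify Lemma~\ref{l:simplex}(ii). Let $0,z\ll a_1,a_2$. If $z\in-K$, we take $w=0$. Otherwise, $\lambda_i:=\Psi_{a_i}(z)\in(0,1)$, and the sets $Z:=\{z\}$, $D:=\{\lambda_1a_1,\lambda_2a_2\}$ form a rigid pair. The function $q:=\min_i\lambda_i\hat a_i$ has a positive minimum $m$ on $B$, and $\hat z\le q$. The compact convex set
$$G:=\{\varphi\in K^*:\ \varphi(e)\le1/m,\ \ \varphi(z)\le1\le\lambda_i\varphi(a_i)\text{ for }i=1,2\}$$
does not contain $0$, and it contains $\varphi/q(\varphi)$ for each $\varphi\in B$. So it is a generator of $K^*$. We have $\sigma_G\le1$ on $Z$ and $\sigma_G\le-1$ on $-D$. Choose $\eps$ as in \eqref{eq:eps}. By Lemma~\ref{l:rigid}, \eqref{eq:HUout} and \eqref{eq:HUin}, there is a unit ball $U$ with
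$$z\in(1+\eps)U-K,\qquad(1-\eps)U\subseteq\lambda_ia_i-K,\quad i=1,2.$$
Take $w\in(1+\eps)U$ with $z\le w$. Since $U=-U$, we get $\pm w\le\frac{1+\eps}{1-\eps}\lambda_ia_i\ll a_i$.
\end{proof}

The two necessary conditions just obtained turn out to be sufficient for a much stronger conclusion. This is the main result of the section.

\begin{Theorem}\label{t:poulsen}
The following are equivalent:
\begin{enumerate}
\item $\CC(\GW)=\CC(\HU)$.
\item $\CC(\HU)=\CC(\DS)$.
\item For every $\Psi\in\DS$, every compact $C\subseteq Y$ and every $\eps>0$, there is $r\in\inte K$ with $|\Psi-\Psi_r|<\eps$ on $C$.
\item $B$ is a simplex whose extreme points are dense.
\end{enumerate}
\end{Theorem}
\begin{proof}
By \eqref{eq:Cchain}, (iii) implies (i) and (ii). By Lemmas~\ref{l:dense} and~\ref{l:necessary}, each of these implies (iv). Assume (iv), and let $\Psi=\sigma_G\in\DS$.

\medskip\noindent\underline{Step 1:} Reduction to finitely many points.

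Choose $c>0$ with $\Ball\subseteq ce-K$. Every $f\in\DS$ is Lipschitz with constant $cf(e)$, since $f(y)-f(z)\le f(y-z)\le c\|y-z\|f(e)$. It is therefore enough to approximate $\Psi$ on finite sets that contain $e$ and $-e$. Where $\Psi$ vanishes, every $\Psi_r$ vanishes too. By homogeneity, we may assume that the other points are $z_1,\dots,z_m$ and $-a_1,\dots,-a_n$, with
$$\Psi(z_j)=1,\qquad\Psi(-a_i)=-1,$$
and that $z_1$ is a positive multiple of $e$.

\medskip\noindent\underline{Step 2:} Choice of extreme points.

On $B$, define $p:=\max_j\hat z_j$ and $q:=\min_i\hat a_i$. Every $g\in G$ satisfies $g(z_j)\le1\le g(a_i)$, and every point of $B$ has a positive multiple in $G$. Hence $0<p\le q$. For each $j$, some $g\in G$ has $g(z_j)=1$, so that $\hat z_j=p$ at $g/g(e)$. In the same way, each $\hat a_i$ agrees with $q$ somewhere. For $\theta>1$, the relatively open subsets
$$V_j:=\{p<\theta\hat z_j\},\qquad W_i:=\{\hat a_i<\theta q\}$$
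of $B$ are thus nonempty. Since $B$ has no isolated points and $\ext B$ is dense, each of them contains infinitely many extreme points. We choose extreme points $\varphi_j\in V_j$ and $\psi_i\in W_i$, all $m+n$ of them distinct.

\medskip\noindent\underline{Step 3:} Construction of the direction.

Let $\tilde p$ be equal to $q$ at the points $\psi_i$ and to $p$ elsewhere. Let $\tilde q$ be equal to $p$ at the points $\varphi_j$ and to $q$ elsewhere. If a continuous convex function is raised at finitely many extreme points, it stays convex and is upper semicontinuous. This applies to $\tilde p$ and $-\tilde q$. Also $\tilde p\le\tilde q$, because the chosen points are distinct. Theorem~\ref{t:edwards}(iii) gives $h\in A(B)$ with
$$0<p\le h\le q,\qquad h(\varphi_j)=p(\varphi_j),\qquad h(\psi_i)=q(\psi_i).$$
By the definition of $V_j$ and $W_i$, it follows that
$$\frac1\theta<\max_B\frac{\hat z_j}{h}\le1,\qquad-\theta<\max_B\frac{-\hat a_i}{h}\le-1.$$
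Take $r_k\in Y$ with $\hat r_k\to h$ uniformly. Then $r_k\in\inte K$ for large $k$. By \eqref{eq:GW}, the numbers $\Psi_{r_k}(z_j)$ and $\Psi_{r_k}(-a_i)$ converge to these two maxima. Since $\theta>1$ was arbitrary, (iii) follows.
\end{proof}

\begin{Corollary}
Let $Y$ be separable and let $K$ be normal. Then both inclusions in \eqref{eq:Cchain} are strict, unless $Y$ is isomorphic, as an ordered Banach space, to the space $A(P)$ over the Poulsen simplex. For that space, both are equalities. In particular, both are strict whenever $\dim Y<\infty$.
\end{Corollary}
\begin{proof}
By normality, $y\mapsto\max_B|\hat y|$ is an equivalent norm. So the map $y\mapsto\hat y$ has closed and dense range, and it is an order isomorphism of $Y$ onto $A(B)$. By separability, $B$ is metrizable. If one of the inclusions is an equality, Theorems~\ref{t:poulsen} and~\ref{t:LOS} show that $B$ is affinely homeomorphic to $P$. Conversely, for $Y=A(P)$ and $e=1$, the base $B$ is a copy of $P$. Finally, a finite dimensional simplex has only finitely many extreme points.
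\end{proof}

\begin{Example}
Without normality, the exceptional case occurs in Hilbert space. Let $(h_n)$ be a dense sequence in the unit ball of $A(P)$ with $h_1=1$, and define $T:\ell_2\to A(P)$ by $Tx:=\sum_n2^{-n}x_nh_n$. Put $Y:=(\ker T)^\perp$ and $K:=\{y\in Y:Ty\ge0\}$, and let $e\in Y$ solve $Te=1$. Then Assumption~\ref{a:1} holds. The map that sends $s\in P$ to the functional $y\mapsto(Ty)(s)$ is a continuous affine injection of $P$ into $B$. It is onto, since otherwise separation would give $y\in Y$ and $\varphi\in B$ with $Ty\ge0$ and $\varphi(y)<0$. Hence the conditions of Theorem~\ref{t:poulsen} are fulfilled.
\end{Example}

\section{Conclusions}\label{s:concl}

Under Assumption~\ref{a:1}, the question of the introduction has the following answer:

\begin{itemize}
\item With maxima and minima, the Hiriart-Urruty functionals generate every positively homogeneous functional that satisfies the axioms of scalarization. The representation is given by \eqref{eq:formula}.

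\item The Gerstewitz functionals generate those functionals that are monotone for $\sqsubseteq$ outside $-K$. They generate all of $\PH$ exactly when the cone has the Yuan property, which can be read off from the edges of a base of $K^*$.

\item With sums, maxima and pointwise limits, either the classes $\GW$, $\HU$ and $\DS$ lead to three different sets, or the Gerstewitz functionals are already dense in $\DS$ for uniform convergence on compact sets. The second alternative characterizes the simplices with dense extreme points.
\end{itemize}

Two questions remain open. The first is to describe the cones for which minima and limits alone suffice. The second is quantitative and matters for algorithms: given a Lipschitz functional in $\PH$ for a Lorentz or semidefinite cone, how many Gerstewitz functionals are needed in Lemma~\ref{l:criterion}(ii) to reach the accuracy $\eps$ on the unit ball?

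\end{document}
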